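# Exact summability criteria for the regularized alternating direction method of multipliers on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jian, Zhang and Chao proved that bounded sequences of the regularized alternating direction method of multipliers have finite length, assuming a Lipschitz gradient, a large penalty, full column rank and the Kurdyka–Łojasiewicz property. We determine how far this can be improved for solvable convex problems. Let the gradient of the smooth term have a concave modulus of continuity $\omega$, and let $0<q\le1$. The $q$th powers of the constraint violations are summable on all such finite-dimensional problems if and only if $\int_0^1(t\omega(t))^{3q/2}t^{-3}\,dt<\infty$. For $q=1$ this is also the exact condition for finite length. In Hilbert spaces the exact summability condition is $\int_0^1(t\omega(t))^{3q/4}t^{-2}\,dt<\infty$. Sufficiency holds for every penalty and every semidefinite regularization that makes the quadratic part of the first subproblem positive definite. Necessity is shown by examples with zero regularization.

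**Keywords:** Alternating direction method of multipliers; Finite length; Constraint violation; Modulus of continuity; Lower bounds

## 1 Introduction

Consider the problem

$$\min\ f(x)+g(Ax),\tag{1}$$

with $f:R^n\to R\cup\{+\infty\}$, $g:R^m\to R$ and $A\in R^{m\times n}$. Introducing the constraint $Ax-y=0$ and a penalty $\beta>0$ gives the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y\rangle+\tfrac\beta2\|Ax-y\|^2 .$$

Jian, Zhang and Chao [1] studied the regularized alternating direction method of multipliers (RADMM)

$$\begin{cases}x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\ y^{k+1}\in\arg\min\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-y^{k+1}),\end{cases}\tag{2}$$

where $G\succeq0$ and $G+A^\top A\succ0$. Write $z^k=(x^k,y^k,\lambda^k)$. Their Theorem 3.2 says that a bounded sequence has finite length, $\sum\|z^{k+1}-z^k\|<\infty$, provided that $\nabla g$ is $L$-Lipschitz, $\beta>2L$, $A^\top A\succ0$, and $\mathcal L_\beta$ has the Kurdyka–Łojasiewicz (KL) property. In particular,

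$$\sum_k\|Ax^k-y^k\|^q<\infty\tag{3}$$

holds with $q=1$. Related results appear in [2, 3], and tight penalty bounds for $G=0$ in [4].

We ask how far the smoothness of $g$ and the exponent $q$ can be lowered. Under the hypotheses of [1] alone, $q$ cannot be lowered (Example 4.2). We therefore turn to convex problems.

There the steps of ADMM are $o(k^{-1/2})$ [5, 6]. For Douglas–Rachford splitting with a Lipschitz gradient and a restricted step size, they are $o(k^{-1})$ [7]. Neither rate gives summability, and convex functions need not have the KL property [8]. Finite length without that property is known for convex gradient and proximal gradient methods [9, 10], because their iterates are self-contracted [11–13]. That argument does not apply directly to (2), whose iterates may circle a solution many times.

For a modulus of continuity $\omega$ of $\nabla g$ and $0<q\le1$, put

$$\mathcal I_q=\int_0^1\frac{(t\omega(t))^{3q/2}}{t^3}\,dt,\qquad \mathcal J_q=\int_0^1\frac{(t\omega(t))^{3q/4}}{t^2}\,dt .$$

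We prove the following for convex problems that have a solution.

* In finite dimensions, $\{z^k\}$ has finite length if and only if (3) holds with $q=1$. This needs no smoothness (Theorem 3.1).
* Property (3) holds on all finite-dimensional problems with modulus $\omega$ if and only if $\mathcal I_q<\infty$. It holds on all such problems in Hilbert spaces if and only if $\mathcal J_q<\infty$ (Theorems 3.2 and 4.1).
* If $\nabla g$ is $\alpha$-Hölder with $1/3<\alpha\le1$, the violation exceeds $\varepsilon$ at only $o(\varepsilon^{-4/(3+3\alpha)})$ iterations, and this exponent is optimal (Corollary 4.1). For Lipschitz gradients the count is $o(\varepsilon^{-2/3})$, whereas a rate $o(k^{-1})$ gives $o(\varepsilon^{-1})$.

The positive results need neither the KL property, nor $\beta>2L$, nor $A^\top A\succ0$. The finite-dimensional counterexamples have $n=2$, $m=3$, $f=0$ and $G=0$. In them, a slow drift of finite length repeatedly starts new primal–dual oscillations.

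Section 2 collects notation and tools. Section 3 proves the positive results, Sect. 4 constructs the examples, and Sect. 5 concludes.

## 2 Preliminaries

We also allow $x$ and $y$ to range over real Hilbert spaces. Then $A$ and $G$ are bounded, $A^\top$ is the adjoint, and $M\succ0$ means $M\succeq cI$ for some $c>0$.

We write $\Delta u^k=u^k-u^{k-1}$. The notation $U\lesssim V$ means $U\le CV$ with $C$ independent of the running indices, and $U\asymp V$ means $U\lesssim V\lesssim U$. Intervals of indices consist of integers, and $|I|$ is the cardinality of $I$.

**Definition 2.1** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We write $g\in C^{1,\omega}$ if $g$ is differentiable and, for some $H\ge1$,
$$\|\nabla g(y)-\nabla g(y')\|\le H\omega(\|y-y'\|)\quad\text{for all }y,y'.$$

Multiplying $\omega$ by a constant changes neither this class nor the finiteness of the integrals, so we assume $\omega(1)=400$. For integers $\nu\ge0$ define $\delta_\nu,t_\nu,c_\nu$ by

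$$\delta_\nu=2^{-\nu},\qquad t_\nu\omega(t_\nu)=\delta_\nu^2,\qquad c_\nu=\delta_\nu^{3q}/t_\nu^2 .$$

The sequence $\delta_\nu/t_\nu=(\omega(t_\nu)/t_\nu)^{1/2}$ is nondecreasing and at least $20$, while $\delta_\nu^2/t_\nu=\omega(t_\nu)$ decreases. Hence $t_\nu/4\le t_{\nu+1}\le t_\nu/2$. Splitting the integrals at the points $t_\nu$ gives

$$\mathcal I_q<\infty\iff\sum c_\nu<\infty,\qquad \mathcal J_q<\infty\iff\sum\sqrt{c_\nu}<\infty.\tag{4}$$

**Lemma 2.1** *Let $g\in C^{1,\omega}$ be convex, $p=\nabla g(y)$ and $p'=\nabla g(y')$. For every $t>0$,*
$$\langle p-p',y-y'\rangle\ge2t\big(\|p-p'\|-H\omega(t)\big).$$

*Proof* Assume $p\ne p'$. The function $g-\langle p',\cdot\rangle$ is minimal at $y'$. Moving from $y$ a distance $t$ in the direction $p'-p$ lowers it by at least $t\|p-p'\|-Ht\omega(t)$. This number is therefore at most $g(y)-g(y')-\langle p',y-y'\rangle$. Exchange the two points and add. □

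**Lemma 2.2** ([13]) *Let $\{P_\nu\}$ be a bounded sequence in a finite-dimensional space with an arbitrary norm. If $\|P_{\nu+1}-P_\mu\|\le\|P_\nu-P_\mu\|$ whenever $\mu>\nu$, then $\sum\|P_{\nu+1}-P_\nu\|<\infty$.*

This is the Stepanov–Teplitskaya theorem on self-contracted curves, applied to a piecewise constant curve.

The last tool is a variant of the convex interpolation theorems in [14, 15]. Let $\theta(u)=\int_0^{|u|}\omega^{-1}$. Since $\omega^{-1}$ is convex and vanishes at $0$,

$$\theta(u)\ge\tfrac{|u|}2\omega^{-1}\big(\tfrac{|u|}2\big),\qquad \theta(u)\le\frac{t}{\omega(t)}u^2\quad\text{if }|u|\le\omega(t).\tag{5}$$

For a Hilbert space $\mathcal S$ and $p\in R\times R\times\mathcal S$, put $\Theta(p)=p_1^2+\theta(p_2)+\|p_3\|^2$.

**Lemma 2.3** *Let $y^k,p^k\in R\times R\times\mathcal S$, with $\{p^k\}$ bounded. Suppose that numbers $g_k$ and $c>0$ satisfy*
$$g_l-g_k-\langle p^k,y^l-y^k\rangle\ge c\,\Theta(p^l-p^k)\quad\text{for all }k,l.\tag{6}$$
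*Then some convex $g\in C^{1,\omega}$ satisfies $\nabla g(y^k)=p^k$ for all $k$.*

*Proof* On a closed ball containing all $p^k$, set
$$\psi(p)=\sup_l\{\langle p,y^l\rangle-g_l+c\,\Theta(p-p^l)\},\tag{7}$$
and let $\psi=+\infty$ elsewhere. By (6), the supremum at $p^k$ is attained for $l=k$, so $y^k\in\partial\psi(p^k)$. The conjugate $g=\psi^*$ is convex and Lipschitz, and $p^k\in\partial g(y^k)$.

The function $\theta'$ is odd and is convex on $[0,\infty)$. Thus $\theta'(u+t)-\theta'(u-t)\ge2\theta'(t)$ for all $u$ and all $t\ge0$. Integration gives $\Theta(p+v)+\Theta(p-v)-2\Theta(p)\ge2\Theta(v)$. This inequality passes to the supremum:
$$\psi(p)+\psi(p')-2\psi\big(\tfrac{p+p'}2\big)\ge2c\,\Theta\big(\tfrac{p-p'}2\big).$$
Let $p\in\partial g(y)$, $p'\in\partial g(y')$ and $u=\|p-p'\|$. Since $u$ is bounded, the subgradient inequalities for $\psi$ and (5) yield
$$u\|y-y'\|\ge4c\,\Theta\big(\tfrac{p-p'}2\big)\gtrsim\theta(u/4)\ge\tfrac u8\,\omega^{-1}(u/8).$$
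Hence $u\le8\omega(C\|y-y'\|)\lesssim\omega(\|y-y'\|)$. So $\partial g$ is single-valued and $g\in C^{1,\omega}$. □

## 3 Convergence analysis

In this section $\{z^k\}$ is generated by (2) from an arbitrary starting point, under the following assumption.

**Assumption 3.1**

(i) $f$ is proper, lower semicontinuous and convex, and $g$ is continuous and convex;

(ii) problem (1) has a solution;

(iii) $\beta>0$, $G\succeq0$ and $G+A^\top A\succ0$.

The subproblems then have unique solutions, and the subdifferential sum rule shows that (2) has a fixed point. Dividing $f,g,G,\lambda$ by $\beta$ and changing the variable $x$ linearly, we may assume that $\beta=1$ and $G+A^\top A=I$. Put

$$p^k=-\lambda^k,\qquad X^k=A^\top y^k+Gx^k,\qquad w^k=(G^{1/2}x^k,\ y^k+p^k).$$

For $k\ge1$ the optimality conditions are

$$-A^\top p^k-\Delta X^k\in\partial f(x^k),\qquad p^k\in\partial g(y^k),\qquad\Delta p^k=Ax^k-y^k.\tag{8}$$

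In particular, $x^k=X^k+A^\top\Delta p^k$. Let
$$d_k=\|\Delta w^k\|,\qquad e_k=\|\Delta p^k\|=\|Ax^k-y^k\|.$$
For $k\ge2$, monotonicity of $\partial g$ gives $d_k^2\ge\|\Delta x^k\|_G^2+\|\Delta y^k\|^2+e_k^2$. Hence $e_k\le d_k$ and $\|\Delta X^k\|\le d_k$. It also follows that $\sum d_k<\infty$ implies finite length of $\{z^k\}$.

The first lemma applies the classical contraction estimate (see [5, 16]) to time shifts of the sequence.

**Lemma 3.1** *The sequence $\{X^k\}$ is bounded, and $\{d_k\}_{k\ge2}$ is nonincreasing with limit $0$. For $k\ge2$ and $h\ge1$,*
$$2\sum_{i\ge k}\langle p^{i+h-1}-p^{i-1},y^{i+h-1}-y^{i-1}\rangle\le h^2d_k^2,\qquad \sum_{i\ge k}\|\Delta p^{i+1}-\Delta p^i\|^2\le5d_k^2.\tag{9}$$

*Proof* For $i,l\ge2$, let a bar denote the value at $l$ minus the value at $i$. By (8) and monotonicity of $\partial f$,
$$0\ge\langle\bar p+\Delta\bar y,\bar y+\Delta\bar p\rangle+\langle G\Delta\bar x,\bar x\rangle=\langle\bar w,\Delta\bar w\rangle+\langle\bar p-\Delta\bar p,\bar y-\Delta\bar y\rangle .$$
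Equivalently,
$$\|w^l-w^i\|^2+\|\Delta w^l-\Delta w^i\|^2+2\langle p^{l-1}-p^{i-1},y^{l-1}-y^{i-1}\rangle\le\|w^{l-1}-w^{i-1}\|^2.\tag{10}$$
The inner product is nonnegative, so $l=i+1$ gives $d_{i+1}\le d_i$.

The same computation with a fixed point in place of iterate $l$ shows that $\{w^k\}$ is bounded and $\sum d_k^2<\infty$. By monotonicity of $\partial g$, the sequence $\{y^k\}$ is bounded, and hence so is $\{X^k\}$.

Summing (10) with $l=i+h$ over $i\ge k$ gives the first part of (9). With $h=1$ it also gives $\sum_{i\ge k}\|\Delta w^{i+1}-\Delta w^i\|^2\le d_k^2$. Since $\langle\Delta p^j,\Delta y^j\rangle\ge0$ for $j\ge2$,
$$-\langle\Delta p^{i+1}-\Delta p^i,\Delta y^{i+1}-\Delta y^i\rangle\le\langle p^{i+1}-p^{i-1},y^{i+1}-y^{i-1}\rangle .$$
Therefore
$$\|\Delta p^{i+1}-\Delta p^i\|^2\le\|\Delta w^{i+1}-\Delta w^i\|^2+2\langle p^{i+1}-p^{i-1},y^{i+1}-y^{i-1}\rangle .$$
Sum this, using the first part of (9) with $h=2$. □

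Let $\mathcal B=\{i\ge2:e_i>d_i/6\}$ be the set of steps in which the multiplier accounts for a fixed share of the motion. These steps control all the others.

**Lemma 3.2** *If $\sum_{i\in\mathcal B}d_i<\infty$, then $\sum kd_k^2<\infty$. If in addition $x$ ranges over a finite-dimensional space, then $\sum d_k<\infty$.*

*Proof* Let $E_k=f(x^k)+g(y^k)+\langle p^k,\Delta p^k\rangle$. The subgradient inequalities from (8) give, for all $k,l\ge1$,
$$E_l-E_k\ge-\langle\Delta X^k,x^l-x^k\rangle+\langle p^l-p^k,\Delta p^l\rangle.\tag{11}$$
Take $(k,l)=(i,i-1)$ with $i\ge3$, and use $A\Delta x^i=\Delta y^i+\Delta p^i-\Delta p^{i-1}$. This yields
$$E_{i-1}-E_i\ge d_i^2-\langle\Delta y^i+\Delta p^i,\Delta p^i+\Delta p^{i-1}\rangle\ge d_i^2-d_ie_i-d_{i-1}e_{i-1}.$$
For $l\ge k\ge2$, sum over $k<i\le l$ and insert the result in (11). We have $\|p^l-p^k\|e_l\le\sum_{i=k}^le_id_i$, and replacing $x^l-x^k$ by $X^l-X^k$ costs at most $2d_k^2$. Thus
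$$\begin{aligned}\langle\Delta X^k,X^l-X^k\rangle&\ge\sum_{i=k}^l(d_i^2-3d_ie_i)-3d_k^2\\&\ge\frac12\sum_{i=k}^ld_i^2-3\Big(d_k^2+\sum_{i\in\mathcal B,\,i\ge k}d_i^2\Big).\end{aligned}\tag{12}$$

The sets $I_\nu=\{k\ge2:\delta_{\nu+1}<d_k\le\delta_\nu\}$ are consecutive finite intervals $(k_\nu,k_{\nu+1}]$, possibly empty. Put
$$P_\nu=X^{k_\nu},\qquad\Lambda_\nu=\delta_\nu|I_\nu|,\qquad\varepsilon_\nu=\sum_{\mu\ge\nu}2^{\nu-\mu}\delta_\mu\big(1+|\mathcal B\cap I_\mu|\big).$$
Then $\|P_{\nu+1}-P_\nu\|\le\Lambda_\nu$, and the hypothesis gives $\sum\varepsilon_\nu<\infty$. For $k\in I_\nu$, the last bracket in (12) is at most $\delta_\nu\varepsilon_\nu$. Also
$$\|X^{k-1}-X^l\|^2-\|X^k-X^l\|^2\ge2\langle\Delta X^k,X^l-X^k\rangle .$$
Summing over $k\in I_\nu$ with $l=k_\mu$, we obtain
$$\|P_\nu-P_\mu\|^2-\|P_{\nu+1}-P_\mu\|^2\ge\tfrac18\Lambda_\nu^2-6\Lambda_\nu\varepsilon_\nu\qquad(\mu>\nu).\tag{13}$$

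The right side is at least $\Lambda_\nu^2/16-144\varepsilon_\nu^2$. Summing over $\nu<\mu$ and using boundedness gives $\sum\Lambda_\nu^2<\infty$. Since $k_{\nu+1}=k_0+\sum_{\mu\le\nu}\Lambda_\mu/\delta_\mu$,
$$\sum_{k>k_0}kd_k^2\le k_0\sum_\nu\delta_\nu\Lambda_\nu+\sum_\nu\sum_{\mu\le\nu}2^{\mu-\nu}\Lambda_\mu\Lambda_\nu<\infty .$$

Now let $x\in R^n$. Call $\nu$ *long* if $\Lambda_\nu\ge96\varepsilon_\nu$, and *short* otherwise. The sum of $\Lambda_\nu$ over short indices is finite. For long $\nu$, the right side of (13) is at least $\Lambda_\nu^2/16$. Taking $\mu=\nu+1$ then gives $\Lambda_\nu\le4\|P_{\nu+1}-P_\nu\|$.

Let $R_\nu$ be the sum of $\Lambda_\mu$ over short $\mu<\nu$. Equip $R^n\times R$ with the norm $\|P\|+|R|$, and consider the bounded sequence $(P_\nu,R_\nu)$. A long step does not increase its distance to any later point, by (13). A short step increases the first part of that distance by at most $\Lambda_\nu$ and decreases the second part by exactly $\Lambda_\nu$. Lemma 2.2 therefore gives $\sum\|P_{\nu+1}-P_\nu\|<\infty$. Hence $\sum\Lambda_\nu<\infty$, and so $\sum d_k<\infty$. □

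**Theorem 3.1** (Length and constraint violation) *Under Assumption 3.1 in finite dimensions, $\sum\|z^{k+1}-z^k\|<\infty$ if and only if $\sum\|Ax^k-y^k\|<\infty$.*

*Proof* Necessity follows from the multiplier update. For sufficiency, note that $d_i<6e_i$ on $\mathcal B$ and apply Lemma 3.2. □

Smoothness enters through the following count.

**Lemma 3.3** *If $g\in C^{1,\omega}$, then for $k\ge2$ and $\nu\ge0$,*
$$|\{i\ge k:e_i\ge\delta_\nu\}|\lesssim d_k^2/t_\nu^2 .$$

*Proof* Write $\delta=\delta_\nu$, $t=t_\nu$ and $h=\lceil4H\delta/t\rceil\lesssim\delta/t$. Let $i\ge k$ satisfy $e_i\ge\delta$.

Suppose first that $\|p^{i+h-1}-p^{i-1}\|\ge h\delta/2$. Since $h\delta/2\ge2H\omega(t)$, Lemma 2.1 shows that the $i$th inner product in (9) is at least $2\delta^2$. There are at most $h^2d_k^2/(4\delta^2)$ such indices.

Otherwise $\|\Delta p^{i+j}-\Delta p^i\|>\delta/2$ for some $0<j<h$. The Cauchy–Schwarz inequality gives
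$$\sum_{j=i}^{i+h-1}\|\Delta p^{j+1}-\Delta p^j\|^2\ge\frac{\delta^2}{4h}.$$
Each $j$ occurs for at most $h$ values of $i$. By (9), there are at most $20h^2d_k^2/\delta^2$ such indices. □

**Theorem 3.2** (Summability) *Let Assumption 3.1 hold, $g\in C^{1,\omega}$ and $0<q\le1$.*

(i) *In finite dimensions, $\mathcal I_q<\infty$ implies (3) and finite length of $\{z^k\}$.*

(ii) *In Hilbert spaces, $\mathcal J_q<\infty$ implies (3).*

(iii) *In either setting, $\mathcal I_1<\infty$ implies $n_\nu:=|\{k\ge2:e_k\ge\delta_\nu\}|=o(t_\nu^{-2/3})$.*

*Proof* By (4), each of the three hypotheses implies $\sum\delta_\nu^3/t_\nu^2<\infty$. If $i\in\mathcal B\cap I_\nu$, then $e_i>\delta_{\nu+4}$. Lemma 3.3, applied at the first index of $I_\nu$, gives $|\mathcal B\cap I_\nu|\lesssim\delta_\nu^2/t_\nu^2$. Hence $\sum_{i\in\mathcal B}d_i<\infty$, and Lemma 3.2 applies.

Let $\ell_\nu$ be the first $k\ge2$ with $d_k^2\le kt_\nu^2$. Lemma 3.3 with $k=\ell_\nu$ gives $n_\nu\lesssim\ell_\nu$. Put $\rho_\nu=t_\nu\ell_\nu^{3/2}$. If $2\le k<\ell_\nu$, then $t_\nu<d_k/\sqrt k$. Since $t_\nu$ decreases geometrically, for $s\in\{1,2\}$ we get
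$$\sum_\nu\rho_\nu^s\lesssim1+\sum_{k\ge2}k^{3s/2-1}\sum_{\nu:\,\ell_\nu>k}t_\nu^s\lesssim1+\sum_{k\ge2}k^{s-1}d_k^s .$$
Thus $\sum\rho_\nu^2<\infty$, which proves (iii). In finite dimensions we also have $\sum\rho_\nu<\infty$ and finite length.

Only finitely many $e_k$ are at least $1$, so
$$\sum_ke_k^q\lesssim1+\sum_\nu\delta_\nu^qn_\nu\lesssim1+\sum_\nu c_\nu^{1/3}\rho_\nu^{2/3}.$$
By Hölder's inequality, the last sum is bounded by each of
$$\Big(\sum c_\nu\Big)^{1/3}\Big(\sum\rho_\nu\Big)^{2/3},\qquad\Big(\sum\sqrt{c_\nu}\Big)^{2/3}\Big(\sum\rho_\nu^2\Big)^{1/3}.$$
Together with (4), these prove (i) and (ii). □

## 4 Examples

We prescribe a trajectory and then obtain $g$ from Lemma 2.3. It suffices to treat $\beta=1$, since $g$ and $\lambda$ can afterwards be multiplied by $\beta$.

Let $\mathcal S$ be $R$ or $\ell^2$, and take
$$f=0,\qquad G=0,\qquad A:R\times\mathcal S\to R\times R\times\mathcal S,\quad A(a,s)=(a,0,s).$$
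Then $A^\top A=I$, and (2) is an instance of the method of partial inverses [17]. Given $\zeta_k=a_k+\mathrm ib_k\in\mathbb C$ and $s_k\in\mathcal S$ for $k\ge-1$, define
$$y^k=(a_k,-\Delta b_k,s_k),\qquad p^k=-\lambda^k=(-\Delta a_k,b_k,-\Delta s_k)\qquad(k\ge0),$$
and $x^k=A^\top(y^k+\Delta p^k)$ for $k\ge1$. The first and third conditions in (8) hold identically. So this is a sequence of (2) whenever $g$ is convex and $\nabla g(y^k)=p^k$.

For real numbers $K_k$ and $K'_k$, put
$$\begin{aligned}B_\zeta(k,l)&=K_l-K_k+\Delta a_k(a_l-a_k)-\Delta b_l(b_l-b_k),\\ B_s(k,l)&=K'_l-K'_k+\langle\Delta s_k,s_l-s_k\rangle,\\ \Theta_\zeta(k,l)&=(\Delta a_l-\Delta a_k)^2+\theta(b_l-b_k).\end{aligned}$$
With $g_k=K_k+K_k'-b_k\Delta b_k$, condition (6) becomes
$$B_\zeta(k,l)+B_s(k,l)\gtrsim\Theta_\zeta(k,l)+\|\Delta s_l-\Delta s_k\|^2.\tag{14}$$

Slow rotations are a known source of slow convergence of splitting methods; see [6]. Here $\zeta$ performs infinitely many of them in one plane. Switching them on and off may make $B_\zeta$ negative. We compensate by decelerating $s$.

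Let $\tau_\nu=\lfloor\delta_\nu/(2t_\nu)\rfloor\ge10$. Fix a $C^2$ function $\chi:R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For integers $\nu,\kappa\ge0$ with $4^\kappa\le\tau_\nu$, write
$$r=\delta_\nu,\quad\tau=\tau_\nu,\quad\eta=1/\tau,\quad\sigma=2^{-\kappa}r,\quad T=(\kappa+3)\tau^2,\quad\xi=(1+\eta^2-\mathrm i\eta)^{-1}.$$
The *burst* of level $\nu$ and depth $\kappa$ is the sequence
$$\zeta_k=r\tau\chi_k\xi^k,\qquad\chi_k=\chi(k/\tau)\,\chi((T-k)/\tau).$$
It is *active* on $(0,T]$; elsewhere $\zeta_k=\Delta\zeta_k=0$. From $|\xi|^{-2}=1+3\eta^2+\eta^4$ and the choice of parameters,
$$e^{-2}\le|\xi|^{\tau^2}\le\tfrac12,\qquad|\zeta_k|\le r\tau\le\tfrac12\omega(t_\nu)\lesssim r\tau,\qquad\sigma^2\tau^2\ge r^2\tau.\tag{15}$$
We attach to the burst three *zones*
$$Z_1=(-\tau,2\tau],\qquad Z_2=(T-2\tau,T+\tau],\qquad Z_3=(T-2\tau^2,T+\tau^2],$$
with weights $r_{Z_1}=r$ and $r_{Z_2}=r_{Z_3}=\sigma$.

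A *schedule* is an infinite list of bursts whose levels are nondecreasing and tend to infinity. Translate the bursts and their zones so that the intervals $(-\tau,T+\tau^2]$ tile $\{1,2,\dots\}$ in order, and let $\zeta$ be the sum of the translates. Every index lies in at most two zones. For indices $k,l$, put
$$J=(\min\{k,l\},\max\{k,l\}],\qquad W(k,l)=\sum_Zr_Z^2\frac{|J\cap Z|^2}{|Z|}.$$

**Lemma 4.1** *For every schedule there are numbers $K_k$ such that*
$$B_\zeta(k,l)\ge c\,\Theta_\zeta(k,l)-CW(k,l)\quad\text{for all }k,l,\tag{16}$$
*with absolute constants $c,C>0$. Each burst of level $\nu$ has $\gtrsim\tau_\nu^2$ indices with $|\Delta b_k|\gtrsim\delta_\nu$.*

*Proof* First consider one untranslated burst, with $W$ formed from its three zones. Its deviation from a damped rotation is
$$\phi_k=\phi'_k+\mathrm i\phi''_k:=\Delta\zeta_k-(\mathrm i\eta-\eta^2)\zeta_k=r\tau\xi^{k-1}\Delta\chi_k .$$
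Define
$$K_k=\eta a_kb_k+\tfrac{\eta^2}2(a_k^2-b_k^2)-\sum_{i\le k}(\phi'_i\Delta a_i-\phi''_i\Delta b_i).$$
Substituting $\Delta a_k=-\eta b_k-\eta^2a_k+\phi'_k$ and $\Delta b_l=\eta a_l-\eta^2b_l+\phi''_l$ gives
$$B_\zeta(k,l)=\tfrac{\eta^2}2|\zeta_l-\zeta_k|^2\pm\mathcal R,\qquad\mathcal R=\sum_{i\in J}\big[(\phi'_k-\phi'_i)\Delta a_i-(\phi''_l-\phi''_i)\Delta b_i\big],$$
where the sign is that of $l-k$. By (5) and (15), $\theta(b_l-b_k)\le\eta^2(b_l-b_k)^2$. Hence $\Theta_\zeta\lesssim\eta^2|\zeta_l-\zeta_k|^2+|\phi_l-\phi_k|^2$. It suffices to prove
$$|\mathcal R|+|\phi_l-\phi_k|^2\lesssim W(k,l).\tag{17}$$

The sequence $\phi$ is supported on the middle thirds of $Z_1$ and $Z_2$. Since $\mathcal R$ is linear in $\phi$, we may treat these parts separately. Fix $Z\in\{Z_1,Z_2\}$, and let $\phi$ denote the corresponding part. Then
$$|\phi_i|\lesssim r_Z,\qquad|\Delta\phi_i|\lesssim r_Z/\tau,\qquad|\Delta\zeta_i|\lesssim r_Z\ \text{ for }i\in Z.$$
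If the closed interval between $k$ and $l$ misses the middle third of $Z$, this part contributes nothing. Suppose that it meets the middle third.

If $|J|\le\tau$, then $J\subset Z$. The contribution to (17) is $\lesssim r_Z^2|J|^2/\tau\lesssim W$.

If $|J|>\tau$, then $|J\cap Z|\ge\tau$, so $W\gtrsim r_Z^2\tau$. The terms of $\mathcal R$ containing $\phi'_k$ and $\phi''_l$ telescope. The contribution is therefore
$$\lesssim r_Z(|\zeta_k|+|\zeta_l|)+r_Z^2\tau .$$
For $Z=Z_1$ this is $\lesssim r^2\tau\lesssim W$. For $Z=Z_2$ and $\min\{k,l\}\ge T-2\tau^2$, we have $|\zeta_k|,|\zeta_l|\le\sigma\tau$, so it is $\lesssim\sigma^2\tau\lesssim W$. In the remaining case $|J\cap Z_3|\ge\tau^2$, and the contribution is $\lesssim r^2\tau\le\sigma^2\tau^2\lesssim W$. This proves (16) for one burst.

For a schedule, add the translated sequences $K$. Only finitely many are nonzero at each index. Unless $k$ and $l$ are active in two different bursts, $B_\zeta$ and $\Theta_\zeta$ are the sums of the corresponding quantities for the single bursts, and (16) follows.

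If $k$ and $l$ are active in different bursts, $B_\zeta$ contains the additional term $\Delta a_k\,a_l+\Delta b_l\,b_k$. Let $r,\tau,\sigma$ belong to the earlier burst. Since levels are nondecreasing, (5) and (15) show that this term and $\Theta_\zeta$ are both $O(r^2\tau)$. The interval $J$ contains the last third of the zone $Z_3$ of that burst. Hence $W\gtrsim\sigma^2\tau^2\ge r^2\tau$, and (16) follows again.

Finally, in an untranslated burst and for $\tau<k\le2\tau^2$, we have $\Delta\zeta_k=(\mathrm i\eta-\eta^2)r\tau\xi^k$. Its absolute value is at least $e^{-4}r$. Its argument advances at each step by a fixed angle in $[\eta/2,\eta]$, so it completes a full turn in steps of size at most $1/10$. Thus $|\Delta b_k|\ge e^{-4}r/2$ for a fixed positive proportion of these indices. □

For a nonempty set $\mathcal G$ of bursts, let $\mathcal Z$ be the set of their zones, and let $W_{\mathcal G}$ be the part of $W$ coming from $\mathcal Z$. Define
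$$\hat v_k=\Big(\sum_{Z\in\mathcal Z,\ \max Z\ge k}r_Z^2\Big)^{1/2},\qquad D(\mathcal G)=\sum_{k\ge1}\hat v_k .$$

**Lemma 4.2** *If $D(\mathcal G)<\infty$, there are an increasing real sequence $\{s_k\}$ and numbers $K'_k$, with $s_0=K_0'=0$, such that $\lim s_k\le3D(\mathcal G)$ and*
$$B_s(k,l)\ge\tfrac14(\Delta s_l-\Delta s_k)^2+\tfrac1{48}W_{\mathcal G}(k,l).$$

*Proof* For $Z=(u,u']$, let $h_Z(k)$ equal $2$ for $k\le u$, equal $2-(k-u)/|Z|$ on $Z$, and equal $4^{u'-k}$ for $k>u'$. Set
$$\Delta s_k=v_k:=\Big(\sum_{Z\in\mathcal Z}r_Z^2h_Z(k)\Big)^{1/2}.$$
Then $v_k/2\le v_{k+1}\le v_k$. For $k\ge1$ we have $v_k\le\sqrt2\,\hat v_k+\sum_{1\le i<k}2^{i-k}\hat v_i$, which gives the bound on $\lim s_k$.

Put $\bar v_i=(v_{i-1}+v_i)/2$ and $\Delta K'_i=-v_i\bar v_i$. For either order of $k$ and $l$,
$$B_s(k,l)=\sum_{i\in J}v_i\,|v_k-\bar v_i|.\tag{18}$$
Since $v_i\ge v_{i-1}-v_i$,
$$B_s(k,l)\ge\sum_{i\in J}(v_{i-1}-v_i)|v_k-\bar v_i|=\tfrac12(v_k-v_l)^2.\tag{19}$$

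Next let $Z\in\mathcal Z$ and $J\cap Z=(j,j']\neq\emptyset$. For $j\le i<i'\le j'$, we have $v_{i'}^2\ge r_Z^2$ and $v_i^2-v_{i'}^2\ge r_Z^2(i'-i)/|Z|$. Distinguishing the cases $v_i\le2v_{i'}$ and $v_i>2v_{i'}$ gives
$$v_{i'}(v_i-v_{i'})\ge\frac{r_Z^2(i'-i)}{3|Z|}.$$
The term of (18) with index $i\in J\cap Z$ is at least $v_i(v_j-v_i)/2$ if $k<l$. It is at least $v_{j'}(v_{i-1}-v_{j'})/2$ if $k>l$. In both cases these terms sum to at least $r_Z^2|J\cap Z|^2/(12|Z|)$. Each index lies in at most two zones, so $B_s\ge W_{\mathcal G}/24$. Average this with (19). □

**Lemma 4.3** *Let a schedule with levels $\nu_1,\nu_2,\dots$ form a single group, or be partitioned into infinitely many groups, and suppose that $\sum_{\mathcal G}D(\mathcal G)^2<\infty$. Take $\mathcal S=R$ or $\mathcal S=\ell^2$, respectively. Then there is a convex $g\in C^{1,\omega}$ for which (1) has a solution and some sequence of (2) satisfies*
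$$\sum_k\|Ax^k-y^k\|^q\gtrsim\sum_j\tau_{\nu_j}^2\delta_{\nu_j}^q.\tag{20}$$

*Proof* Give each group one coordinate of $s$, equal to $\Gamma$ times its sequence from Lemma 4.2. Let $K'$ be $\Gamma^2$ times the sum of the corresponding numbers. These sums converge because $v_k\le v_0\le\sqrt2D(\mathcal G)$ in each group. If $\Gamma^2\ge48C$, Lemmas 4.1 and 4.2 give (14). Lemma 2.3 then supplies $g$.

By dominated convergence, $s_k$ has a limit $s_\infty\in\mathcal S$. By (15), $\zeta_k\to0$. Hence $y^k\to A(0,s_\infty)$ and $\nabla g(y^k)=p^k\to0$, so $(0,s_\infty)$ solves (1). Finally, $\|Ax^k-y^k\|\ge|\Delta b_k|$, and Lemma 4.1 gives (20). □

**Theorem 4.1** (Sharpness) *Let $\omega$ be a modulus, $0<q\le1$ and $\beta>0$.*

(i) *If $\mathcal I_q=\infty$, there is a problem satisfying Assumption 3.1, with $g\in C^{1,\omega}$, $n=2$, $m=3$, $f=0$, $G=0$ and $A^\top A=I$, on which some sequence of (2) violates (3). For $q=1$ this sequence has infinite length.*

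(ii) *If $\mathcal J_q=\infty$, the same holds with $R^2$ and $R^3$ replaced by suitable Hilbert spaces.*

*Proof* We use the Abel–Dini theorem: if $u_\nu>0$, $\sum u_\nu=\infty$ and $S_\nu=1+\sum_{\mu\le\nu}u_\mu$, then $\sum u_\nu/S_\nu=\infty$ and $\sum u_\nu/S_\nu^{3/2}<\infty$. Recall that $\tau_\nu\asymp\delta_\nu/t_\nu$.

(i) Every modulus has $\mathcal I_{2/3}=\infty$, and an example for one exponent serves all smaller ones. So assume $q\ge2/3$. Replacing $\omega$ by the smaller modulus $\min\{\omega(t),400\,t^{4/(3q)-1}\}$ replaces $c_\nu$ by $\min\{c_\nu,400^{3q/2}\}$. We may therefore assume that $\{c_\nu\}$ is bounded and $\sum c_\nu=\infty$. All bursts will form one group.

(a) Let $q<1$ and $S_\nu=1+\sum_{\mu\le\nu}c_\mu=O(\nu+1)$. At level $\nu$, use
$$N_\nu=\lceil\delta_\nu^{2q-2}/S_\nu\rceil\asymp\delta_\nu^{2q-2}/S_\nu$$
bursts of depth $0$. They occupy $\asymp N_\nu\tau_\nu^2\asymp c_\nu\delta_\nu^{-q}/S_\nu$ indices. At these indices,
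$$\hat v_k^2\le3\sum_{\mu\ge\nu}N_\mu\delta_\mu^2\lesssim\delta_\nu^{2q}/S_\nu .$$
Thus $D\lesssim\sum c_\nu/S_\nu^{3/2}<\infty$. The right side of (20) is $\asymp\sum c_\nu/S_\nu=\infty$.

(b) Let $q=1$. Then $c_\nu\asymp\delta_\nu\tau_\nu^2$, so the nondecreasing sequence $\tau_\nu$ tends to infinity. Choose finite intervals of levels $\mathcal N_1,\mathcal N_2,\dots$ with
$$\min\mathcal N_{\kappa+1}\ge\max\mathcal N_\kappa+\kappa,\qquad\tau_\nu\ge4^\kappa\ \text{ on }\mathcal N_\kappa,\qquad\kappa\le\sum_{\nu\in\mathcal N_\kappa}c_\nu\le\kappa+\sup_\nu c_\nu .$$
In $\mathcal N_\kappa$, keep a residue class modulo $\kappa$ on which the sum of $c_\nu$ is at least $1$. Use one burst of depth $\kappa$ at each kept level. The right side of (20) then diverges.

After a burst of level $\nu$ and depth $\kappa$, the later levels are distinct and at least $\nu+\kappa$. Hence $\hat v_k\lesssim\delta_\nu$ on its zone $Z_1$, and $\hat v_k\lesssim2^{-\kappa}\delta_\nu$ on the remaining $O(\kappa\tau_\nu^2)$ indices of its interval. Since $\delta_\nu\tau_\nu\asymp(\delta_\nu c_\nu)^{1/2}$,
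$$D\lesssim\sum_\nu(\delta_\nu c_\nu)^{1/2}+\sum_\kappa\kappa2^{-\kappa}\sum_{\nu\in\mathcal N_\kappa}c_\nu<\infty .$$
In both cases Lemma 4.3 proves (i).

(ii) If $\sum c_\nu=\infty$, use (i). Otherwise $\sum c_\nu<\infty$ and $\sum\sqrt{c_\nu}=\infty$. Put
$$S_\nu=1+\sum_{\mu\le\nu}\sqrt{c_\mu},\qquad M_\nu=\delta_\nu^{-q}(c_\nu/S_\nu)^{1/2}=\delta_\nu^{q/2}t_\nu^{-1}S_\nu^{-1/2}.$$
Use $N_\nu=\lfloor M_\nu/\tau_\nu^2\rfloor$ bursts of level $\nu$ and depth $0$, and let each nonempty level form a group $\mathcal G_\nu$. Since $\tau_\nu^2\delta_\nu^q\le c_\nu$,
$$\sum N_\nu\tau_\nu^2\delta_\nu^q\ge\sum(c_\nu/S_\nu)^{1/2}-\sum c_\nu=\infty .$$
In particular, there are infinitely many groups.

We have $S_{\nu+1}/S_\nu\to1$ and $t_{\nu+1}\le t_\nu/2$, so $\liminf M_{\nu+1}/M_\nu\ge\sqrt2$. Level $\nu$ therefore ends by time $O(M_\nu)$. For its group, $\hat v_k^2\le3N_\nu\delta_\nu^2\lesssim M_\nu t_\nu^2$. Hence
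$$\sum D(\mathcal G_\nu)^2\lesssim\sum M_\nu^3t_\nu^2=\sum\sqrt{c_\nu}\,/S_\nu^{3/2}<\infty,$$
and Lemma 4.3 applies. □

**Corollary 4.1** *Let $\alpha,q\in(0,1]$ and $q_*=4/(3+3\alpha)$. Consider the problems satisfying Assumption 3.1 with $\alpha$-Hölder $\nabla g$, either in finite dimensions or in Hilbert spaces.*

(i) *Property (3) holds for all their sequences if and only if $q>q_*$.*

(ii) *If $\alpha>1/3$, every sequence satisfies $|\{k:\|Ax^k-y^k\|\ge\varepsilon\}|=o(\varepsilon^{-q_*})$ as $\varepsilon\to0$. No smaller exponent is valid for the whole class.*

*Proof* For $\omega(t)\asymp t^\alpha$, both integrals converge exactly when $q>q_*$, which gives (i). The count follows from Theorem 3.2(iii), since $t_\nu\asymp\delta_\nu^{2/(1+\alpha)}$. A count with a smaller exponent would imply (3) for $q=q_*$, contrary to (i). □

The two criteria differ for general moduli. Let $1/3\le\alpha<1$, $q=q_*$, and $\omega(t)=t^\alpha\log^{-\gamma}(1/t)$ near $0$. Then $\mathcal I_q<\infty$ means $\gamma>(1+\alpha)/2$, whereas $\mathcal J_q<\infty$ means $\gamma>1+\alpha$.

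Theorem 4.1 does not control the ratio $L/\beta$ in the Lipschitz case. The last two examples respect the restriction $\beta>2L$ of [1]. In both, $\beta=1$, $L\in(0,1/2)$ is arbitrary, $f=0$, $G=0$ and $A=I$. The iteration then reduces to $p^k=\nabla g(y^k)=-\Delta y^k$ and $x^k=y^k+\Delta p^k$. Indices start at a large $k_0$.

**Example 4.1** (A convex problem on which (3) fails for $q=2/3$) Let
$$r_k=(k\log k)^{-3/2},\qquad v_k=\Big(\sum_{i\ge k}r_i^2\Big)^{1/2}\asymp k^{-1}(\log k)^{-3/2}.$$
Define $y^k=(a_k,s_k)$ by $\Delta a_k=(-1)^kr_k$ and $\Delta s_k=\Gamma v_k$. Put $p^k=-\Delta y^k$ and $\Delta g_i=-\Gamma^2v_i\bar v_i$. For $k\ne l$, let $j=\min\{k,l\}$, and let $\Sigma$ be the sum in (18). Since $|a_l-a_k|\le r_j$,
$$g_l-g_k-\langle p^k,y^l-y^k\rangle\ge\Gamma^2\Sigma-r_j^2 .$$
Choose $k_0$ so large that $v_{i-1}-v_i\le Lv_i/2$. As in (19), $\Sigma\ge(v_k-v_l)^2/L$. The term $i=j+1$ alone gives $\Sigma\ge r_j^2/6$.

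If $\Gamma^2\ge12(1+2/L)$, these bounds give $\Gamma^2\Sigma-r_j^2\ge\|p^l-p^k\|^2/(2L)$. Formula (7), with $c\,\Theta$ replaced by $\|\cdot\|^2/(2L)$, defines a $(1/L)$-strongly convex function. Its conjugate $g$ is convex, has an $L$-Lipschitz gradient, and satisfies $\nabla g(y^k)=p^k$. The points $y^k$ converge to a minimizer, but
$$\sum\|x^k-y^k\|^{2/3}\ge\sum r_k^{2/3}=\infty .$$

**Example 4.2** (A nonconvex problem on which (3) fails for every $q<1$) Let $n=m=1$ and
$$v_k=\frac{1+\epsilon(-1)^k}{k\log^2k},\qquad y^k=-\sum_{i>k}v_i .$$
Let $g=0$ on $[0,\infty)$. Let $g'(y^k)=-v_k$, with $g'$ affine between these points and constant to the left of $y^{k_0}$. For small $\epsilon>0$ and large $k_0$, $g'$ is $L$-Lipschitz. The $y$-subproblem is strongly convex, so these points define a sequence of (2). It converges to $0$, and $|x^k-y^k|=|\Delta v_k|\asymp1/(k\log^2k)$. Thus (3) fails for all $q<1$.

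To check the KL property, note that $g\asymp1/(k\log^4k)$ on $[y^{k-1},y^k]$. Hence $|g'|\asymp g\log^2(1/g)$ just to the left of $0$. Moreover,
$$\|\nabla\mathcal L_1\|\gtrsim|g'(y)|+|x-y|+|\lambda| .$$
Let $u=\mathcal L_1(x,y,\lambda)>0$ at a point near the origin. Either $g(y)\ge u/2$, or the quadratic part of $\mathcal L_1$ is at least $u/2$ and then $\|\nabla\mathcal L_1\|\gtrsim\sqrt u$. In both cases $\|\nabla\mathcal L_1\|\gtrsim u\log^2(1/u)$. This is the KL inequality with desingularizing function $C/\log(1/u)$. All hypotheses of [1, Theorem 3.2] therefore hold.

## 5 Conclusion and outlook

The exponent $1$ in the finite length theorem of [1] is optimal under its own hypotheses. For solvable convex problems, the KL property, the penalty bound and the rank condition can all be removed. For $0<q\le1$, the smoothness needed for (3) is then exactly $\mathcal I_q<\infty$ in finite dimensions and $\mathcal J_q<\infty$ in Hilbert spaces.

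Our counterexamples use $G=0$, and we do not claim that those of Theorem 4.1 have the KL property. We leave open whether the same integral conditions remain necessary for each fixed $G\ne0$, or under an added KL assumption. We also leave open the exact criterion for $1<q<2$.
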